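# Two Algorithms with Optimal Convergence for Solving a Nonsmooth Equation at Almost Every Level

Claude

*Autonomous unpublished manuscript*

We determine how fast $f(x)=y$ can be solved from exact values of $f$ when $f$ is not smooth and the level $y$ is typical. A mixture of linear interpolation and bisection encloses a sign change of any continuous function on $[0,1]$ to within $2^{-t}$ in at most $2t+4$ evaluations. For every absolutely continuous $f$ and almost every $y$ between $f(0)$ and $f(1)$, it needs at most $(2+o(1))\,t/\log_2 t$. A randomized algorithm attains the same asymptotic rate for every Lipschitz system of $d$ equations on the $d$-dimensional cube, at almost every $y$ in the range. The constant 2 is best possible, even for increasing functions with slopes between $1/2$ and $2$. We also find the sharp mean cost over $y$ for continuous functions of bounded variation whose relative entropy at resolution $2^{-t}$ is small compared with $t$.

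Key Words and Phrases: zero finding, secant method, nonsmooth equation, superlinear convergence, lower bound

## 1. INTRODUCTION

Bus and Dekker [3], building on Dekker [4], prove two kinds of theorem about their zero finders. For every continuous function, the cost is at most a constant times the number $t$ of evaluations needed by bisection. For a function with several derivatives and a simple zero, the order of convergence exceeds one. This leaves open whether interpolation gains anything substantial on the nonsmooth functions for which the guarantee is intended.

In the worst case it does not: bisection is optimal even among infinitely differentiable functions (Sikorski [12]). For Lipschitz systems, the worst-case cost of reaching a residual $2^{-t}$ is exponential in $t$ [13]. Known positive results assume further structure, such as semismoothness [10] or concavity [15], or draw $f$ from a particular distribution. Graf, Novak and Papageorgiou [6] gain a constant factor over bisection for a random increasing function. Novak, Ritter and Woźniakowski [9] obtain average cost of order $\log t$ for random functions with at least two derivatives.

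We keep $f$ arbitrary and ask only that the level $y$ in $f(x)=y$ be typical. This is the situation, for example, when a distribution function is inverted at a random number. For Lipschitz functions we show that the best error attainable after $n$ evaluations is
$$n^{-(1/2+o(1))\,n},$$
in every dimension.

Section 2 treats the secant method, which we call algorithm S. For any continuous function, it attains this rate locally at almost every point where the derivative exists and is nonzero. The analytic tool is the square function theorem of Dorronsoro [5] and Jones [8]. Rates of the same shape are known for quasi-Newton methods on smooth problems [11], and the use of the arithmetic-geometric mean inequality in our proof is familiar from that work.

Section 3 gives a global method, algorithm L. It has a guarantee of the Bus–Dekker type and attains the rate for every absolutely continuous function at almost every level. We also bound its mean cost, uniformly over functions of given variation and entropy.

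Section 4 gives a randomized method for Lipschitz systems, algorithm W. Section 5 proves the matching lower bounds, and Section 6 contains conclusions. The Appendix gives algorithm L as a procedure.

## 2. ALGORITHM S

### 2.1 Data

We are given a continuous function $f$ on $[0,1]$, a level $y$, and a positive integer $t$. We write $F=f-y$. In Section 3, $y$ lies strictly between $f(0)$ and $f(1)$. Arithmetic is exact and logarithms have base 2.

### 2.2 Results

A *bracket* is an interval at whose endpoints $F$ has opposite signs. We seek a zero of $F$ or a bracket of length at most $2^{-t}$. The number of function evaluations used is denoted by $N$. In this section we study only the errors $e_n=x_n-z$ of a sequence approaching a zero $z$.

### 2.3 Definition of Algorithm S

From $x_0$ and $x_1$, calculate
$$x_{n+1}=x_n-F(x_n)\,\frac{x_n-x_{n-1}}{F(x_n)-F(x_{n-1})}. \tag{2.3.1}$$

### 2.4 Additional Definitions and Remarks

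For $z\in[0,1]$ and an integer $j\ge0$, the *roughness of $f$ at $z$ on scale $j$* is
$$\gamma_j(z)=\inf_{s\ne0}\ \sup\Big\{\,2^j\Big|\frac{f(x)-f(z)}{s}-(x-z)\Big| : x\in[0,1],\ |x-z|\le2^{-j}\Big\}. \tag{2.4.1}$$

We use the following known result [5, 8]. If $g:\mathbb R\to\mathbb R$ is Lipschitz, then for almost every $z$
$$\sum_{j\ge0}\beta_j(g,z)^2<\infty,\qquad \beta_j(g,z)=2^j\min_{A\text{ affine}}\ \max_{|x-z|\le2^{-j}}|g(x)-A(x)|. \tag{2.4.2}$$

### 2.5 Properties

**2.5.1 LEMMA.** *Let $F(x_i)=se_i(1+\eta_i)\neq0$ with $|\eta_i|\le1/20$, for $i=0,1$. Suppose that $e_0e_1<0$ or $|e_1|\le|e_0|/2$. Then $x_2$ is defined and*
$$|e_2|\le\tfrac52\,|\eta_1-\eta_0|\,\min(|e_0|,|e_1|).$$

PROOF. From (2.3.1),
$$e_2=\frac{e_0e_1(\eta_1-\eta_0)}{e_1(1+\eta_1)-e_0(1+\eta_0)}.$$
In both cases the denominator has modulus at least $0.425\max(|e_0|,|e_1|)$. □

**2.5.2 LEMMA.** *Let $F(z)=0$ and $\gamma_i(z)<\theta$ for $j\le i<\omega$, where $1\le\omega-j\le G$ and $4\theta G\le1$. Then there is an $s\ne0$ such that*
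$$|F(x)/s-(x-z)|\le14\,\theta G\,\max(|x-z|,2^{-\omega}) \tag{2.5.1}$$
*for all $x\in[0,1]$ with $|x-z|\le2^{-j}$.*

PROOF. Choose $s_i$ for which the supremum in (2.4.1) is less than $\theta$. Comparison at a point with $|x-z|=2^{-i-1}$ gives
$$|s_{i+1}/s_i-1|\le3\theta/(1-\theta)\le4\theta.$$
Hence $|s_i/s_j-1|\le8\theta G\le2$ for $j\le i<\omega$.

Take $s=s_j$. Given $x$, put $m=\max(|x-z|,2^{-\omega})$, and let $i<\omega$ be the largest index with $|x-z|\le2^{-i}$. Then $2^{-i}\le2m$, so the left side of (2.5.1) is at most $3\theta\cdot2m+8\theta Gm$. □

The next lemma removes the Lipschitz condition from (2.4.2), by a splitting of the kind used by Stein and Zygmund [14].

**2.5.3 LEMMA.** *At almost every $z$ where $f'(z)$ exists and is nonzero, $\sum_j\gamma_j(z)^2<\infty$.*

PROOF. Each point of differentiability belongs, for some integer $M$, to the closed set
$$E=\{z:\ |f(x)-f(z)|\le M|x-z|\text{ for all }x\in[0,1]\}.$$
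Let $g$ extend $f|_E$ to $\mathbb R$ with Lipschitz constant $M$, and let $\rho(x)=\operatorname{dist}(x,E)$. Then $|f-g|\le2M\rho$ on $[0,1]$. For almost every $z\in E\cap(0,1)$, (2.4.2) holds for both $g$ and $\rho$. Fix such a $z$ and let $h=2^{-j}$ be small.

Suppose an affine $A$ is within $\beta h$ of $\rho$ on $[z-h,z+h]$. Since $\rho\ge0$ and $\rho(z)=0$, we have $A(x)=2A(z)-A(2z-x)\le3\beta h$ there. Thus $\rho\le4\beta_j(\rho,z)h$ on this interval.

Consequently $f$ is within $\epsilon_jh$ of an affine function on the interval, where $\sum\epsilon_j^2<\infty$. If $f'(z)\ne0$, the slopes $s_j$ of these functions tend to $f'(z)$, and $\gamma_j(z)\le2\epsilon_j/|s_j|$ for large $j$. □

**2.5.4 THEOREM.** *Let $f$ be continuous. For almost every $z$ at which $f'(z)$ exists and is nonzero, there is a constant $C$ with the following property. Let algorithm S be applied with $y=f(z)$, starting sufficiently near $z$ and on opposite sides of it. Then it either reaches $z$ or satisfies*
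$$|x_n-z|\le\Big(\frac{C\log n}{n}\Big)^{n/2}\qquad(n\ge2).$$

PROOF. Let $z$ be an interior point as in Lemma 2.5.3, and suppose it is never reached. Put $q(x)=F(x)/(x-z)$. Near $z$ we have $|q/f'(z)-1|\le1/20$. By induction, Lemma 2.5.1 gives, for $n\ge1$,
$$|e_{n+1}|\le|e_n|/4,\qquad |e_{n+1}|\le C\,|q(x_n)-q(x_{n-1})|\,|e_n|.$$

By (2.4.1), $q$ oscillates by at most $C\gamma_j(z)$ on the set $2^{-j-1}\le|x-z|\le2^{-j}$, for large $j$. Define $j_n$ by $2^{-j_n-1}<|e_n|\le2^{-j_n}$, and put $\ell_n=\log|e_{n-1}/e_n|$. For $n\ge2$ we have $\ell_n\ge2$ and $1\le j_n-j_{n-1}\le2\ell_n-1$. The Cauchy–Schwarz inequality yields
$$4^{-\ell_{n+1}}\le C\,\ell_n\sum_{j=j_{n-1}}^{j_n}\gamma_j(z)^2 .$$
Each $j$ occurs for at most two values of $n$. Therefore $\sum_{i\ge2}4^{-\ell_{i+1}}/\ell_i\le C$.

Apply the arithmetic-geometric mean inequality to the first $n$ terms of this sum, and then to $\ell_2,\dots,\ell_{n+1}$. This gives
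$$|e_{n+2}/e_2|^2\le(C\bar\ell/n)^n,\qquad\bar\ell=\tfrac1n\log|e_1/e_{n+1}|.$$
If $\bar\ell\le\log n$, the assertion follows after enlarging $C$. Otherwise $|e_{n+2}|\le|e_{n+1}|\le n^{-n}$, which is stronger. □

### 2.6 Discussion

Differentiability at a given point yields superlinear convergence, but no rate. A rate appears at typical points because $\sum\gamma_j^2$ is finite. Most of the first $t$ scales then have roughness at most about $t^{-1/2}$, and an interpolation step on such scales gains about $\frac12\log t$ bits.

To retain this gain, a safeguard may consume only a vanishing fraction of the evaluations. We therefore let the number of interpolation steps between safeguards depend on the progress made.

## 3. ALGORITHM L

### 3.1 Definition

The algorithm maintains a bracket $J$. After each evaluation at an interior point, that point replaces the endpoint where $F$ has the same sign. The algorithm stops as soon as it finds a zero or $|J|\le2^{-t}$.

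**L1** (initialization). Evaluate $F$ at 0 and 1. Set $J=[0,1]$ and $k=1$.

**L2** (interpolation). Set $h=|J|$. Starting from the endpoints of $J$, perform $k$ steps of algorithm S. If an iterate is undefined or is not interior to the current bracket, go to L3 without evaluating it.

**L3** (bisection of the exponent). Let $a$ be an endpoint of $J$ with the smaller value of $|F|$, and let $c$ be the other. Keeping $a$ and $c$ fixed, put $p_i=a+2^{-i}(c-a)$. Say that $i$ *passes* if $F(p_i)$ has the sign of $F(c)$; thus 0 passes. Test $i=1,3,7,\dots$ until an index fails. Then bisect the range between the last passing index and the failing one, until an $i$ is found such that $i-1$ passes and $i$ fails.

**L4** (adjustment). Set $g=\log(h/|J|)$ and $k=\lfloor\sqrt g\rfloor$. Return to L2.

### 3.2 Additional Definitions and Remarks

**3.2.1** One execution of L2–L4 is a *cycle*, and $g$ is its *gain*. The cycle in which the algorithm stops is the *last* cycle. The others are *complete*.

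**3.2.2** Step L3 is the unbounded search of Bentley and Yao [1]. In a complete cycle it uses $2\lfloor\log i\rfloor+1$ evaluations and leaves a bracket of length $2^{-i}|c-a|=|p_i-a|$. Hence $g\ge i\ge1$.

**3.2.3** Let $u=t-\sum g>0$, the sum being over the complete cycles. In the last cycle, the $r$th of the tests $1,3,7,\dots$ is made only if $2^{r-1}-1<u$. So L3 then uses at most $\min(2u+1,\ 2\log(u+1)+1)$ evaluations.

**3.2.4** Suppose $f$ has finite total variation $v>0$. Let $\nu$ be its variation measure divided by $v$. This is a probability measure without atoms. Define
$$D_j(f)=\sum_I\nu(I)\log\big(2^j\nu(I)\big),$$
where $I$ runs over the dyadic intervals of length $2^{-j}$. This relative entropy is nondecreasing in $j$ and lies between 0 and $j$. It measures how unevenly the variation of $f$ is spread. If $f(0)=0$, $f(1)=1$ and $f$ has Lipschitz constant $\kappa$, then $1\le v\le\kappa$ and $D_j(f)\le\log\kappa$.

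### 3.3 Properties

We prove a guarantee, a bound for an individual equation, and two consequences for typical levels.

**3.3.1 THEOREM.** *For all data as in Section 2.1, algorithm L satisfies $N\le2t+4$.*

PROOF. Charge to each complete cycle its own step L3 and step L2 of the next cycle. The charge is at most $2\lfloor\log g\rfloor+1+\lfloor\sqrt g\rfloor$, which is at most $2g$ for all $g\ge1$. There remain the two endpoints, the first interpolation step, and at most $2u+1$ evaluations in the last search. □

**3.3.2 THEOREM.** *Let $z$ be the zero found by algorithm L, or any zero in its final bracket. Let $\theta=2^{-\ell}$ and $t\ge\ell^4$. Suppose that $\gamma_j(z)\ge\theta$ for at most $t/\ell^4$ scales $j<t$. Then*
$$N\le(1+o(1))\,t/\ell,$$
*where $o(1)$ depends only on $\ell$ and tends to zero as $\ell\to\infty$.*

PROOF. Put
$$G=\lceil\ell^4\rceil,\qquad\eta=14\,\theta G,\qquad\ell'=\log\frac1{5\eta}=\ell-O(\log\ell),$$
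and let $\ell$ be so large that $\eta\le1/20$ and $\ell'\ge3$. *Mark* a scale $j\le t$ if $\gamma_j(z)\ge\theta$, if $G$ divides $j$, or if $j=t$. At most $4t/\ell^4$ scales are marked.

Consider a complete cycle with initial length $h$, final length $h'$, and parameter $k$. Let $2^{-j-1}<h\le2^{-j}$, and let $\omega$ be the first marked scale with $\omega\ge j$. We claim that
$$h'\le3\rho,\qquad\rho=\max(2^{-\omega},\,2^{-k\ell'}h). \tag{3.3.1}$$
This is trivial if $\omega=j$. Otherwise (2.5.1) holds throughout the bracket, and we argue in two steps.

(a) *After L2, some endpoint of $J$ is within $\rho$ of $z$.* The brackets are nested and contain $z$. So this is true if an initial endpoint or an evaluated iterate is within $2^{-\omega}$ of $z$.

If none is, Lemma 2.5.1 applies inductively with $|\eta_i|\le\eta$ and gives
$$|e_{i+1}|\le5\eta\min(|e_i|,|e_{i-1}|).$$
Each new iterate is then nearer to $z$ than both current endpoints, and hence interior. All $k$ steps are performed, and $|e_{k+1}|\le2^{-k\ell'}h$.

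(b) *Step L3 closes the bracket.* By (a) and (2.5.1), $|F(a)/s|\le(1+\eta)\rho$, and therefore $|a-z|\le2\rho$. If $|p_i-a|>3\rho$, then $p_i$ and $c$ lie on the same side of $z$, at distance greater than $\rho$. By (2.5.1), $i$ passes. Thus a failing index has $|p_i-a|\le3\rho$, and paragraph 3.2.2 proves (3.3.1).

Call a complete cycle *regular* if $\rho=2^{-k\ell'}h$. Its gain then satisfies
$$g\ge k\ell'-2\ge k(\ell'-2). \tag{3.3.2}$$
Any other complete cycle has $h>2^{-\omega-1}$ and $h'\le3\cdot2^{-\omega}$. Every complete cycle at least halves the bracket, so at most four such cycles belong to one $\omega$. Counting the last cycle as irregular too, there are $O(t/\ell^4)$ irregular cycles. Assign the gain $u+1$ to the last cycle, so that the gains sum to $t+1$.

We now count evaluations. By (3.3.2), step L2 uses at most $t/(\ell'-2)$ in all regular cycles together. In every cycle but the first, $k$ is at most the square root of the preceding gain. By the Cauchy–Schwarz inequality, step L2 therefore uses $O(t/\ell^2)$ evaluations in the irregular cycles.

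A regular cycle that follows a regular cycle has gain at least $\lfloor\sqrt{\ell'-2}\rfloor(\ell'-2)$. Hence the total number of cycles is $P=O(t/\ell^{3/2})$. Step L3 costs at most $2\log g+1=O(g^{1/4})$ per cycle. By Hölder's inequality its total cost is
$$O(P^{3/4}t^{1/4})=O(t/\ell^{9/8}).$$
Adding the three contributions proves the theorem. □

**3.3.3 THEOREM.** *Let $f$ be absolutely continuous. For almost every $y$ between $f(0)$ and $f(1)$, algorithm L satisfies*
$$N\le(2+o(1))\,\frac t{\log t}\qquad(t\to\infty).$$
*Equivalently, if it is run without a tolerance and finds no exact zero, its bracket after $n$ evaluations has length at most $n^{-(1/2-o(1))n}$.*

PROOF. The function $f$ is differentiable almost everywhere, maps null sets to null sets, and maps $\{f'=0\}$ to a null set. By Lemma 2.5.3, for almost every $y$ each solution $z$ has $f'(z)\ne0$ and $\sum\gamma_j(z)^2<\infty$. The solutions are then isolated, hence finite in number.

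Take $\theta=t^{-1/2}\log^3t$. At each solution, only $O(t/\log^6t)$ scales have roughness at least $\theta$. Theorem 3.3.2 applies with $\ell=(\frac12-o(1))\log t$. □

The next bound is uniform in $f$ and does not require absolute continuity.

**3.3.4 THEOREM.** *Let $f$ be continuous, with $f(0)=0$, $f(1)=1$ and total variation $v\le V$. Let $D_t(f)\le D$, where $D\ge1$, and put $\Lambda=t/D$. Then algorithm L satisfies*
$$\int_0^1N\,dy\le(2+o(1))\,\frac t{\log\Lambda}\qquad(\Lambda\to\infty),$$
*where $o(1)$ depends only on $\Lambda$ and the fixed number $V$.*

PROOF. We distribute the entropy over the scales, as in the local entropy averages of Hochman and Shmerkin [7]. Let $\Lambda$ be large, and put
$$\lambda=\log\Lambda,\quad K=\lceil\lambda\rceil,\quad p=\lceil8\log\lambda\rceil,\quad\delta=\lambda^{-2},\quad\alpha=\lambda^5\Lambda^{-1/2}.$$
Note that $t\ge\Lambda$ and $p\le K$.

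For a dyadic interval $I$, let $m(I)\in[-1,1]$ be the increment of $f$ over $I$ divided by $v\nu(I)$, with $m(I)=0$ if $\nu(I)=0$. If $|I|=2^{-j}$, $j\le t-K$ and $\nu(I)>0$, divide $I$ into $2^K$ equal parts $I_i$ and set
$$w_i=\frac{\nu(I_i)}{\nu(I)},\qquad H(I)=\sum_iw_i\log(2^Kw_i),\qquad U(I)=\sum_iw_i\big(m(I_i)-m(I)\big)^2.$$
Both $H$ and $U$ are nonnegative. With $T_j=\sum_{|I|=2^{-j}}\nu(I)m(I)^2\in[0,1]$, we have
$$\sum_{|I|=2^{-j}}\nu(I)\big(H(I)+U(I)\big)=(D_{j+K}-D_j)+(T_{j+K}-T_j). \tag{3.3.3}$$
The sum of (3.3.3) over $0\le j\le t-K$ is at most $K(D+1)\le2KD$. Call $I$ *even* if $\nu(I)>0$ and $H(I)+U(I)\le\alpha^2$.

(a) *On an even interval, $f$ is nearly affine.* The inequalities of Pinsker and Cauchy–Schwarz give
$$\sum_i|w_i-2^{-K}|\le2\alpha,\qquad\sum_iw_i|m(I_i)-m(I)|\le\alpha. \tag{3.3.4}$$
If $b$ is the left endpoint of $I$, it follows that
$$\Big|\frac{f(x)-f(b)}{v\nu(I)}-m(I)\frac{x-b}{|I|}\Big|\le7\alpha\qquad(x\in I). \tag{3.3.5}$$
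Indeed, the left side is at most $3\alpha$ at the division points. Within $I_i$ it changes by at most $w_i+2^{-K}\le4\alpha$.

(b) *Small slopes affect few levels.* If $I$ is even and $|m(I)|<\delta$, then $f(I)$ has length at most $(\delta+14\alpha)v\nu(I)\le2\delta V\nu(I)$. The maximal intervals of this kind do not overlap. So the set $Y$ of values taken on all such intervals has measure at most $2\delta V$.

(c) *Few points have many bad scales.* For $z$ not a multiple of $2^{-t}$, let $I^j$ be the dyadic interval of length $2^{-j}$ containing $z$. Call $j\le t-K$ *bad* for $z$ if $I^j$ is not even, or if $z$ is within $2^{-j-p}$ of an endpoint of $I^j$. By (3.3.3) and (3.3.4), the $\nu$-mean number of bad scales is at most
$$2KD/\alpha^2+t(2^{1-p}+2\alpha)=O(t/\lambda^8).$$
Let $Z$ consist of the points with more than $t/\lambda^5$ bad scales, together with the multiples of $2^{-t}$. This is a finite union of intervals and points, and $\nu(Z)=O(\lambda^{-3})$. Hence $f(Z)$ has measure $O(V\lambda^{-3})$.

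Now let $y\notin Y\cup f(Z)$, and let $z$ be any solution. If $j$ is not bad for $z$, then $|m(I^j)|\ge\delta$, and $I^j$ contains every $x$ with $|x-z|\le2^{-j-p}$. Taking $s=v\nu(I^j)m(I^j)/|I^j|$ and using (3.3.5), we obtain
$$\gamma_{j+p}(z)\le14\cdot2^p\alpha/\delta<\theta:=\lambda^{16}\Lambda^{-1/2}.$$
So at most $t/\lambda^5+K$ scales below $t$ have roughness at least $\theta$. Theorem 3.3.2 applies with $\ell=\lambda/2-16\log\lambda$ and gives $N\le(2+o(1))t/\lambda$.

The remaining levels have measure $O(V/\lambda^2)$. By Theorem 3.3.1 they contribute $O(Vt/\lambda^2)$ to the integral. □

## 4. ALGORITHM W

### 4.1 Definition

The data are a Lipschitz map $f:[0,1]^d\to\mathbb R^d$ and a vector $y$ in its range. Put $F(w)=f(\pi w)-y$, where $\pi$ is the nearest-point projection onto the cube. The *best point* is the point $\pi w$ with the smallest residual $|F(w)|$ found so far.

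The algorithm first evaluates $F$ at the centre of the cube. It then performs the following cycle for $i=1,2,\dots$, stopping if it finds a zero. All random choices use fresh random numbers.

**W1** (parameters). Let $x$ be the best point and $r=|F(x)|$. Set
$$k=\lceil\log(i+1)\rceil,\qquad M=k^{1/(4d)},\qquad h=Mr,\qquad\rho=\min(\tfrac12,\,k^6/\sqrt i\,).$$

**W2** (safeguard). Evaluate $F$ at $x+(r/M)v$ for all $v\in\mathbb Z^d$ with $|v|\le M^2$.

**W3** (difference matrix). Choose $w$ uniformly in the ball of radius $h$ about $x$. Form the matrix $B$ with columns $(F(w+h\mathbf e_l)-F(w))/h$, where $\mathbf e_1,\dots,\mathbf e_d$ are the unit vectors.

**W4** (interpolation). If $B$ is singular, end the cycle. Otherwise set $u_0=x$. For $l=0,\dots,k-1$, choose $w_l$ uniformly in the ball of radius $h_l=\rho^lh$ about $u_l$, and set
$$u_{l+1}=w_l-B^{-1}F(w_l).$$
Finally evaluate $F(u_k)$.

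### 4.2 Additional Definitions and Remarks

**4.2.1** For fixed $d$, a cycle uses at most $k+O(\sqrt k)$ evaluations. The algorithm needs neither a Lipschitz constant nor a good starting point. The reuse of one difference matrix for many steps is classical; see Brent [2]. The random displacements let us work with mean square deviations from linearity.

**4.2.2** We need the following form of Dorronsoro's theorem. Extend $f$ to a compactly supported Lipschitz map on $\mathbb R^d$. For almost every $z$ there are matrices $A_j(z)$ such that
$$\sum_{j\ge0}b_j(z)^2<\infty,\qquad b_j(z)^2=4^j\operatorname*{mean}_{|u|\le2^{-j}}\big|f(z+u)-f(z)-A_j(z)u\big|^2. \tag{4.2.1}$$

To verify this, obtain $A_j$ from the derivative $f'$ by the Fourier multiplier $\exp(-4^{-j}|\xi|^2)$. For $|u|\le2^{-j}$,
$$2^j\big|e^{\mathrm iu\cdot\xi}-1-\mathrm i(u\cdot\xi)\exp(-4^{-j}|\xi|^2)\big|\le C|\xi|\min(2^{-j}|\xi|,\ 2^j/|\xi|).$$
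The squares of the right side sum over $j$ to at most $C|\xi|^2$. Plancherel's theorem gives $\int\sum_jb_j^2\le C\int|f'|^2<\infty$.

**4.2.3** Comparing (4.2.1) on two consecutive balls gives $\|A_{j+1}-A_j\|\le C(b_j+b_{j+1})$. At a point of differentiability satisfying (4.2.1), we also have $A_j(z)\to f'(z)$.

### 4.3 Properties

**4.3.1 THEOREM.** *Let $f:[0,1]^d\to\mathbb R^d$ be Lipschitz. For almost every $y$ in its range, the following holds with probability one. After $n$ evaluations of algorithm W, both the residual of the best point and its distance from the solution set are at most $n^{-(1/2-o(1))n}$.*

PROOF. Lipschitz maps of $\mathbb R^d$ preserve null sets. By Rademacher's theorem and the area formula, for almost every $y$ each solution $z$ is an interior point at which $f'(z)$ exists, is invertible, and (4.2.1) holds. Fix such a $y$. The solution set $Z$ is finite, and by compactness
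$$\operatorname{dist}(x,Z)\le C|F(x)|\qquad(x\in[0,1]^d). \tag{4.3.1}$$
Constants may now depend on $f$ and $y$. It suffices to bound the residual while it is nonzero.

Let $i$ be large, and let $z$ be a solution nearest to the point $x$ of W1. By (4.3.1), $|x-z|\le h/2$. The grid of W2 contains a point within $\sqrt d\,r/(2M)$ of $z$. Thus every sufficiently late cycle at least halves the residual, and $h$ decreases by a factor of at least $3/2$ from each such cycle to the next.

Define $j$ by $2^{-j-1}<3h\le2^{-j}$. Call cycle $i$ *quiet* if
$$b_m(z)\le k^2/\sqrt i\qquad\text{for }j\le m\le j+k^2.$$
Consider the cycles $I/2<i\le I$. By (4.2.1), only $O(I/\log^4I)$ pairs $(z,m)$ can violate this inequality. Each pair is relevant to $O(\log^2I)$ of these cycles. Hence all but $o(I)$ of the first $I$ cycles are quiet.

In a quiet cycle, put $R(w)=F(w)-A_j(z)(w-z)$. By paragraph 4.2.3, for $j\le m\le j+k^2$ the root mean square of $R$ on the ball of radius $2^{-m}$ about $z$ is at most $Ck^4i^{-1/2}2^{-m}$. Since $\rho\ge2^{-k/2}$, these radii cover the range of the $3h_l$ for $l<k$. So if $w$ is uniform in a ball of radius $h_l$ that lies within distance $3h_l$ of $z$, Chebyshev's inequality gives
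$$|R(w)|\le k^5i^{-1/2}h_l \tag{4.3.2}$$
except with probability $O(k^{-2})$.

This applies, with $l=0$, to each of the $d+1$ points of W3. If (4.3.2) holds at all of them, then $\|B-A_j(z)\|\le Ck^5i^{-1/2}$ and $\|B^{-1}\|\le C$. It also applies to $w_l$, conditionally on the past, whenever $|u_l-z|\le h_l$. If (4.3.2) holds there too, then
$$|u_{l+1}-z|=\big|B^{-1}\big[(B-A_j(z))(w_l-z)-R(w_l)\big]\big|\le Ck^5i^{-1/2}h_l\le h_{l+1}.$$
By induction, with conditional probability $1-O(1/k)$, a quiet cycle reduces the residual to at most $CM\rho^kr$. This is a gain of $(\frac12-o(1))\log^2i$ bits.

By the strong law for bounded martingale differences, almost surely only $o(I)$ quiet cycles among the first $I$ fail to make this gain. The first $I$ cycles therefore gain at least $(\frac12-o(1))I\log^2I$ bits, using at most $(1+o(1))I\log I$ evaluations. Since the best residual never increases, the theorem follows. □

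## 5. LOWER BOUNDS

In this section an *algorithm* is any measurable rule that chooses each evaluation point from $y$, the earlier function values, and random numbers. We build a random function for which an evaluation nearly always reveals at most one new digit of the solution, in a suitable large base. Random increasing functions obtained by recursive subdivision were used for zero finding in [6].

### 5.1 Test Functions

Let $M_k,Q_k\ge4$ be integers and $B_k=M_k^2Q_k$, for $k\ge0$. All intervals below are closed on the left and open on the right. The only *cell* of rank 0 is $[0,1)$, and each cell of rank $k$ is divided into $B_k$ equal cells of rank $k+1$.

To each cell $P$ we assign an interval $X(P)$, beginning with $X([0,1))=[0,1)$. For $P$ of rank $k$, draw $\xi_P$ uniformly from $\{1,\dots,M_k\}$, independently for different cells. Cut $X(P)$ into $B_k$ pieces and assign them, in order, to the subcells of $P$. In units of $|X(P)|/B_k$:

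- the first $M_kQ_k$ pieces have length $1+\xi_P/(M_kQ_k)$;
- the last $M_kQ_k$ pieces have length $1-\xi_P/(M_kQ_k)$;
- the others, which with their cells are called *central*, have length 1.

A central piece is thus displaced by $\xi_P$ times its own length. Its $M_k$ possible positions are disjoint. The construction defines an increasing homeomorphism $f$ of $[0,1]$ with $f(X(P))=P$.

To keep the slopes bounded we may use *freezing*. Put $\sigma(P)=|X(P)|/|P|$. If $|\sigma(P)-1|>1/4$, call $P$ frozen and replace $\xi_P$ by 0. Then $9/16\le\sigma\le25/16$ always, so all difference quotients of $f$ lie in $[1/2,2]$.

Let $y$ be uniform on $[0,1)$ and independent of the $\xi_P$. Let $P_k$ be its cell of rank $k$, and put $X_k=X(P_k)$ and $z=f^{-1}(y)$. For fixed $f$, the sequence $\sigma(P_k)$ is a martingale. With freezing, its increments have mean square at most $(5/4)^2\cdot2/(M_kQ_k^2)$, and it is constant once a frozen cell is reached. By Chebyshev's inequality,
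$$\text{measure}\{y:\text{some }P_k\text{ is frozen}\}\le50\sum_k\frac1{M_kQ_k^2}. \tag{5.1.1}$$

### 5.2 Properties

Fix an algorithm. Call the rank $k$ *lost* if $P_k$ is not frozen and one of the following occurs: $P_{k+1}$ is not central, or the first evaluation point in $X_k$ exists and lies in $X_{k+1}$.

**5.2.1 LEMMA.**

(a) *Rank $k$ is lost with probability at most $3/M_k$.*

(b) *Suppose no $P_k$ is frozen and $n$ of the ranks below $K$ are not lost. Then none of the first $n$ evaluation points lies in $X_K$.*

(c) *If $P_{K+1}$ is central, every point outside $X_K$ has distance greater than $|X_{K+1}|$ from $z$.*

PROOF. (a) The cell $P_{k+1}$ fails to be central with probability $2/M_k$. Now fix $y$, the random numbers of the algorithm, and every $\xi_P$ with $P\ne P_k$. This determines $X_k$, whether $P_k$ is frozen, and $f$ outside $X_k$. It therefore determines the first evaluation point in $X_k$, if there is one. If $P_k$ is not frozen and $P_{k+1}$ is central, at most one value of $\xi_{P_k}$ puts that point in $X_{k+1}$.

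(b) Suppose a point of $X_K$ is evaluated. For each rank $k<K$ that is not lost, the first evaluation point in $X_k$ lies in $X_k\setminus X_{k+1}$. These $n$ points are distinct and precede every evaluation in $X_K$.

(c) On each side of $X_{K+1}$, the interval $X_K$ contains at least 16 pieces of length at least $\frac34|X_{K+1}|$. □

**5.2.2 THEOREM.** *For every algorithm there are an increasing homeomorphism $f$ of $[0,1]$, with all difference quotients in $[1/2,2]$, and a set of levels of measure at least $1/2$, on which almost surely the $n$th evaluation point satisfies*
$$|x_n-f^{-1}(y)|\ge n^{-(1/2+o(1))n}.$$
*The same lower bound holds in every dimension $d$, with a bi-Lipschitz map of the cube onto itself.*

PROOF. Use freezing, with $M_k=\lceil\log^2(k+4)\rceil$ and $Q_k=\lceil c\sqrt{k+1}\,\rceil$. Choose $c\ge4$ so large that (5.1.1) is at most $1/2$.

The series $\sum1/((k+1)M_k)$ converges. By Lemma 5.2.1(a), the sum of $1/(k+1)$ over the lost ranks is almost surely finite. By Kronecker's lemma, the lost ranks have density zero.

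Suppose no $P_k$ is frozen, and let $K$ be the $(n+1)$th rank that is not lost. Then $K=n+o(n)$. Parts (b) and (c) of the lemma give
$$|x_n-z|>|X_{K+1}|\ge\tfrac12\prod_{k\le K}B_k^{-1}=n^{-(1/2+o(1))n}.$$
By Fubini's theorem, almost every $f$ of the construction has the required property.

For $d>1$, apply $f$ to the first coordinate and leave the others unchanged. The remaining components of $y$ then act only as further random numbers. □

**5.2.3 THEOREM.** *Let $D\ge1$ and $\Lambda=t/D$. Consider the increasing piecewise linear homeomorphisms $f$ of $[0,1]$ with $D_t(f)\le D$. Let an algorithm, which may depend on $t$ and $D$, return a point within $2^{-t}$ of $f^{-1}(y)$ for each such $f$ and each $y$. Then for one such $f$,*
$$\int_0^1\mathbb E\,N\,dy\ge(2-o(1))\,\frac t{\log\Lambda}\qquad(\Lambda\to\infty),$$
*where $o(1)$ depends only on $\Lambda$. For $D=1$ this remains true when the class is restricted to slopes in $[1/2,2]$.*

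PROOF. Take the constant parameters $M=\lceil\log\Lambda\rceil$, $Q=\lceil\sqrt\Lambda\,\rceil$ and $B=M^2Q$. Put
$$K=\lfloor t/\log(2B)\rfloor-1=(2-o(1))\,t/\log\Lambda.$$
Carry out the construction without freezing for ranks $0,\dots,K$, and set $\xi_P=0$ for higher ranks. Then $f$ is piecewise linear and $|X_{K+1}|\ge(2B)^{-K-1}\ge2^{-t}$. By Jensen's inequality,
$$D_t(f)\le\int_0^1f'\log f'\,dx=-\int_0^1\log\sigma(P_{K+1})\,dy\le\frac{K+1}M\,\log\frac1{1-Q^{-2}}\le\frac t{Q^2}\le D.$$

Regard the returned point as an additional evaluation point. If rank $K$ is not lost, this point lies in $X_K$, by Lemma 5.2.1(c). By part (b), $N$ is then at least the number of ranks below $K$ that are not lost. By part (a), the mean of $N$ over $f$, $y$ and the random numbers is at least $(1-6/M)K$. Some $f$ attains at least this mean.

For $D=1$, use freezing. Slopes at most 2 ensure $D_t(f)\le1$. Since $Q^2\ge t$, the sum in (5.1.1), taken over $k\le K$, shows that a frozen cell is met with probability $O(1/M)$. This lowers the bound by only $o(K)$. □

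## 6. CONCLUSIONS

For Lipschitz equations at almost every level, the optimal error after $n$ evaluations is $n^{-(1/2+o(1))n}$, in every dimension (Theorems 4.3.1 and 5.2.2). In one variable, absolute continuity suffices, and the rate is compatible with a guarantee of $2t+4$ evaluations for all continuous functions (Theorems 3.3.1 and 3.3.3). The secant method already attains it locally. Thus the higher-order formulas that pay off for smooth functions in [3] cannot improve the exponent for this class.

Theorems 3.3.4 and 5.2.3 determine the minimax mean cost. For continuous functions with $f(0)=0$, $f(1)=1$, a fixed bound on the variation, and $D_t(f)\le D$ with $D\ge1$, it is
$$(2+o(1))\,\frac t{\log(t/D)}\qquad(t/D\to\infty).$$
For a fixed Lipschitz bound $\kappa\ge2$, it is $(2+o(1))\,t/\log t$. Every continuous distribution function on $[0,1]$ with $D_t(f)=o(t)$ is inverted by algorithm L in $o(t)$ evaluations on average, although the algorithm is not told the entropy.

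These statements are asymptotic and assume exact arithmetic. The $o(1)$ terms in our proofs decay slowly, and we make no claim about performance at ordinary machine precision. In Theorems 2.5.4, 3.3.3 and 4.3.1, the onset of the rate depends on $f$ and $y$.

## APPENDIX. A PROCEDURE FOR ALGORITHM L

Function values are saved once calculated. Apart from the two initial values, only `probe` evaluates $F$.

```
probe(x):
    evaluate F(x); if F(x) = 0 then stop with x
    if F(x)F(lo) > 0 then lo := x else hi := x
    if hi - lo <= 2^(-t) then stop with [lo, hi]

pass(i):
    x := a + (c - a)/2^i; probe(x); return F(x)F(c) > 0

main:
    lo := 0; hi := 1; k := 1; evaluate F(0) and F(1)
    repeat
        h := hi - lo; u := lo; v := hi
        do k times
            if F(u) = F(v) then break
            w := v - F(v)(v - u)/(F(v) - F(u))
            if not (lo < w < hi) then break
            probe(w); u := v; v := w
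        if |F(lo)| <= |F(hi)| then (a, c) := (lo, hi)
                              else (a, c) := (hi, lo)
        p := 0; q := 1
        while pass(q) do (p, q) := (q, 2q + 1)
        while q - p > 1 do
            m := (p + q)/2
            if pass(m) then p := m else q := m
        k := floor(sqrt(log2(h/(hi - lo))))
```
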